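# Nearly Root-n Inference for Treatment Effects in Subgroups Identified from the Same Trial

Claude

*Autonomous unpublished manuscript*

SUMMARY. Once a treatment rule has been fitted to a randomized trial, one wants to know the treatment effect in the subgroups that this particular rule selects. For regularized outcome weighted logistic regression, we show that the size and total effect of each subgroup can be estimated from the training data with error $n^{-1/2+\varepsilon}$, for every $\varepsilon>0$. No outcome model or margin condition is assumed. We require bounded outcomes, a nondegenerate selected model with leverage at most $n^{\nu}$ for some $\nu<1/2$, and a selection pattern that concentrates on $n^{o(1)}$ possibilities. We also require covariates with bounded third moments, or an outcome with a continuous component, or a random perturbation of the threshold on the scale of one observation's maximal influence. The result follows from two general theorems. The first gives distribution-free error $O\{(k\log n)^{3/2}/\sqrt n\}$ whenever each patient's recommendation is an arbitrary function of $k$ patient-specific sums of polynomially bounded integers. The second gives the nearly root-$n$ rate for nonlinear learners with an accurate, nondegenerate linearization. We also show that polynomial dependence on $k$ is unavoidable.

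KEY WORDS: Enhanced treatment effect; Nonregular inference; Outcome weighted learning; Post-selection inference; Subgroup.

## 1. Introduction

A subgroup analysis ends with a fitted rule and a claim about how much the selected patients will gain. The claim is usually harder to support than the rule is to compute. The observed gain is inflated by selection, and a second trial is seldom available.

Xu et al. (2015) proposed regularized outcome weighted subgroup identification (ROWSi), which fits a sparse linear rule without modeling main effects. Because their surrogate loss need not recover the optimal rule, they sought confidence intervals for the effects in the subgroups actually identified. They suggested bootstrap and $m$-out-of-$n$ bootstrap intervals, motivated them by a weak oracle property, and studied coverage by simulation. The difficult case arises when many patients have a population score at or near zero. The recommendations for these patients remain random however large the trial is.

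Several approaches address parts of this problem. Laber and Murphy (2011) and Chakraborty, Laber, and Zhao (2014) treat nonregularity in fixed dimension. Luedtke and van der Laan (2016) and Liang et al. (2022) consider the value of a population rule. Jia, Imai, and Li (2024) evaluate the final fitted rule by a telescoping sum. They require the rules at sample sizes $t-1$ and $t$ to disagree on a fraction $o(t^{-1-\delta})$ of the population, whereas this fraction can be of order $t^{-1/2}$ in the nonregular case. Huang (2026) and Park and Lee (2026) study risk estimation for linear empirical risk minimizers and for logistic regression with many predictors.

In the distribution-free literature, Devroye and Wagner (1979) bound the root mean squared error of leave-one-out validation for potential function rules by order $n^{-1/4}$. Nachum, Urbanke, and Weinberger (2025) give lower bounds for cross-validation, and Gastpar et al. (2024) show that some learners cannot be evaluated from their training data at all. Closest to our rate is the work of Chen et al. (2025). They use a frequency cutoff to evaluate separable threshold decisions on independent Gaussian estimates at a nearly parametric rate.

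In this article, we show that the ROWSi rule fitted to all the data can be evaluated on those data almost as accurately as on a second trial of equal size. The conditions, stated in Section 2, restrict the leverage, the variability of variable selection, and the discreteness of the score. They allow the selected dimension to grow almost as fast as $\sqrt n$, and they allow every patient to have population score zero. To our knowledge, no earlier method has this guarantee.

In Section 3, we state this result and the two general theorems behind it. In Section 4, we show that the apparent and leave-one-out estimates miss the rate, and we give a lower bound. Section 5 discusses limitations, and Section 6 contains the proofs.

## 2. Subgroup Identification

Let $Z_i=(X_i,T_i,Y_i)$, $i=1,\dots,n$, be independent with law $P$. Here $X\in\mathbb R^p$, $Y\in[0,1]$, and $T\in\{-1,1\}$ is independent of $X$ with known $P(T=1)=\pi\in(0,1)$. Put $\pi_T=T\pi+(1-T)/2$, $W=Y/\pi_T$ and $\phi(t)=\log(1+e^{-t})$. The ROWSi estimator is

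$$\hat\beta\in\arg\min_\beta\Big\{\frac1n\sum_{i=1}^nW_i\,\phi(T_iX_i'\beta)+\|B\beta\|_1\Big\}.\tag{1}$$

The fixed matrix $B$ contains the LASSO and fused LASSO terms with their tuning parameters. The fitted rule is $\hat{\mathcal D}(x)=\operatorname{sign}(x'\hat\beta)$, with $\operatorname{sign}(0)=1$.

The *pattern* $\hat e$ records whether each entry of $B\hat\beta$ is negative, zero or positive, coded as $-1,0,1$. A pattern $e$ determines the subspace $\mathcal L_e=\{\beta:(B\beta)_j=0\text{ whenever }e_j=0\}$ and the smooth loss

$$\ell_e(\beta;Z)=W\phi(TX'\beta)+e'B\beta,\qquad\beta\in\mathcal L_e.$$

Let $x_e$ be the projection of $x$ on $\mathcal L_e$ and $\Sigma_e=E(X_eX_e')$. Let $\hat\Sigma_e$ be the sample version from the first $\lfloor n/2\rfloor$ observations, and put $\|x\|_e^2=x_e'\hat\Sigma_e^{-}x_e$.

Fix $\kappa\ge1$ and $\nu<1/2$, and let $1\le L\le n^\nu$. We call $e$ *admissible* if the following conditions hold.

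**(A1)** $\Sigma_e$ is nonsingular on $\mathcal L_e$, and $X_e'\Sigma_e^{-1}X_e\le L$ almost surely.

**(A2)** $E\ell_e$ has a minimizer $\beta_e$ on $\mathcal L_e$. At $\beta_e$, both $E\nabla^2\ell_e$ and $\operatorname{Cov}(\nabla\ell_e)$ are at least $\Sigma_e/\kappa$.

**(A3)** At least one of the following holds.

- (a) $E|v'X|^3\le\kappa(v'\Sigma_ev)^{3/2}$ for all $v\in\mathcal L_e$.
- (b) Given $(X,T)$, the law of $Y$ has a mixture component of weight at least $1/\kappa$ with density at most $\kappa$.
- (c) The rule is replaced by $\operatorname{sign}(x'\hat\beta+U\|x\|_{\hat e}/\sqrt n)$, where $U$ is a single independent uniform draw from $[-\sqrt{L/n},\sqrt{L/n}]$.

Under (a) or (b) we evaluate the exact ROWSi rule and set $U=0$. Option (c) needs no further assumption on $P$. It moves the threshold by at most $\|x\|_{\hat e}\sqrt L/n$, the order of the worst-case bound on one observation's influence. The eigenvalue bounds in (A2) hold, for suitable $\kappa$, if $|X'\beta_e|$ is bounded and $E(Y\mid X,T)$ is bounded away from zero.

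EXAMPLE 1. *Let $X$ code independent categorical variables and their pairwise interactions, with all level probabilities bounded away from zero. Suppose that $\mathcal L_e$ involves $s$ coefficients. Its scores are polynomials of degree two in the span of $O(s)$ bounded orthonormal functions. Hence $L=O(s)$, and (a) holds by hypercontractivity. The outcome may be binary, and $p$ is unrestricted.*

EXAMPLE 2. *Let $X$ be a full-rank additive coding of two independent factors, each with $k$ equally likely levels, and let $B=0$. Then there is only one pattern, and $L=2k-1$. Condition (a) fails as $k$ grows, but (b) or (c) can be used. If treatment has no effect, then $\beta_e=0$ and every patient lies on the population decision boundary.*

## 3. Inference on Enhanced Comparative Treatment Effects

### 3.1. The Main Result

Hold the data fixed and let $Z$ be a new observation. For $t=\pm1$, the size of the subgroup assigned to $t$ and its total effect are

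$$q_t=P\{\hat{\mathcal D}(X)=t\},\qquad A_t=E\big[tTW\,I\{\hat{\mathcal D}(X)=t\}\big].$$

The enhanced effect of Xu et al. (2015) is

$$d_t=A_t/q_t=E\{Y\mid\hat{\mathcal D}(X)=t,T=t\}-E\{Y\mid\hat{\mathcal D}(X)=t,T=-t\},$$

with $d_t=0$ if $q_t=0$. Up to constant factors and ordinary population means, $q_t$ and $A_t$ both have the form

$$\theta=\int\psi(z)\,I\{\hat{\mathcal D}(x)=1\}\,dP(z),\tag{2}$$

where $\psi$ is known and $|\psi|\le1$.

**THEOREM 1.** *There is an estimator $\hat\theta$ of (2) for the ROWSi rule with the following property. For every $\varepsilon>0$, every $n\ge n_0(\varepsilon,\pi,\kappa,\nu)$, every $P$, and every nonrandom set $\mathcal E$ of admissible patterns,*

$$E\big\{|\hat\theta-\theta|\,I(\hat e\in\mathcal E)\big\}\le|\mathcal E|\,n^{-1/2+\varepsilon}.$$

*The estimator does not use $\mathcal E$.*

Suppose that $|\mathcal E|=n^{o(1)}$ and $P(\hat e\in\mathcal E)\to1$. This holds with $|\mathcal E|=1$ if the fit is unpenalized, or if selection is sign consistent, provided that the one pattern is admissible. Since $|\hat A_t-d_t\hat q_t|\le|\hat A_t-A_t|+|\hat q_t-q_t|$, Markov's inequality shows that for every $\varepsilon>0$ the interval

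$$\big\{d\in[-1,1]:\ |\hat A_t-d\,\hat q_t|\le n^{-1/2+\varepsilon}\big\}\tag{3}$$

covers $d_t$ with probability tending to one. This holds along any sequence of distributions satisfying the conditions. The length of (3) is at most $2n^{-1/2+\varepsilon}/|\hat q_t|$. The exponent $1/2$ is best possible, since $d_1$ is the average treatment effect when the rule treats everyone.

### 3.2. Rules Determined by Sums

Let $G$ be a finite abelian group with $N$ elements. Let $K(z,u)\in G$ and $\Phi(z,s)\in[-1,1]$ be known measurable functions, and consider

$$\theta=\int\Phi\{z,s(z)\}\,dP(z),\qquad s(z)=\sum_{i=1}^nK(z,Z_i).\tag{4}$$

We allow $\Phi$ to depend also on an observed variable $U$ independent of the data. Define

$$v(z)=\max_{s\in G}E\,\Phi\Big\{z,\ s+\sum_{i=1}^{\lceil n/6\rceil}K(z,Z_i)\Big\}^2,\qquad\bar v=\int v\,dP\le1,$$

where the expectation includes $U$.

**THEOREM 2.** *Let $n\ge60$ and $b=\log(nN)$. For every distribution $P$ on any sample space, the estimator constructed below satisfies*

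$$E(\hat\theta-\theta)^2\le C\big(b^3\,\bar v/n+n^{-3}\big),$$

*where $C$ is an absolute constant.*

If each recommendation is a function of $k$ sums of integers bounded by a fixed power of $n$, then $b=O(k\log n)$. The root mean squared error is therefore $O\{(k\log n)^{3/2}/\sqrt n\}$. The function $\Phi$ is arbitrary. It may apply a significance test, a tree or a tuned LASSO to $k$ counts from the patient's neighborhood. The sums may differ for every patient, so the rule as a whole may encode the entire data set. Description length bounds (Dwork et al., 2015) instead require the whole rule to have a short description.

Let $m=\lfloor n/5\rfloor$. Take disjoint index sets $I,I',I''$ of size $m$, and arrange $2m$ further observations in pairs $(V_t,V_t')$. This division is used only for evaluation. The estimator is computed in three steps.

*Step 1.* Expand $\Phi(z,s)=\sum_\chi c(z,\chi)\chi(s)$ in the characters of $G$, so that $|c|\le1$. Put $g_{z,\chi}(u)=\chi\{K(z,u)\}$. For any function $g$ of modulus one, let

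$$h(g)=\frac1{4b}\Big(g(V_t)\overline{g(V_t')}\Big)_{t\le m}\in\mathbb C^m=\mathbb R^{2m}.$$

Let $p_g$ be the normal density with mean $h(g)$ and identity covariance. Write $p_{z,\chi}$ when $g=g_{z,\chi}$.

*Step 2.* For $y\in\mathbb R^{2m}$, let $\gamma_y$ be the first maximizer of $p_g(y)$ in the list $\Gamma=(g_{Z_i,\chi}:i\in I'',\ \chi)$. Put

$$\mathcal A_y=\Big\{z:\max_\chi p_{z,\chi}(y)\le p_{\gamma_y}(y)\Big\},\qquad\Phi_y(z,s)=\sum_\chi c(z,\chi)\,p_{z,\chi}(y)\,\chi(s).$$

*Step 3.* For $j\in I$, let

$$\Psi_j(u)=\int I(Z_j\in\mathcal A_y)\,\gamma_y(Z_j)\overline{\gamma_y(u)}\;\Phi_y\big\{Z_j,\ s(Z_j)-K(Z_j,Z_j)+K(Z_j,u)\big\}\,dy.$$

Report $\hat\theta=\operatorname{Re}\,m^{-2}\sum_{j\in I}\sum_{l\in I'}\Psi_j(Z_l)$.

Step 3 replaces patient $j$'s contribution to his or her own recommendation. It then restores, through $\gamma_y$, the influence that the patient has on a matched peer. A constant $\gamma_y$ would give a form of cross-validation, while $\gamma_y=g_{Z_j,\chi}$ would give the apparent estimate. The estimator chooses between these separately at each frequency. All integrals are Gaussian expectations of explicit bounded functions, so Monte Carlo evaluation takes time polynomial in $n$ and $N$.

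### 3.3. Rules with Nonlinear Scores

The solution of (1) is generally not a function of a few sums. We therefore consider a rule $\hat{\mathcal D}(x)=\operatorname{sign}\{f(x)+U\}$, where $f$ is any function of the data. The variable $U$ is observed, independent of the data, and satisfies $|U|\le n^{-1/4}$. It may be zero.

For each integer $M\in[\sqrt n,n/2]$, let $a_M(x)$ and $K_M(x,u)$ be real functions computed from the first $n-M$ observations. Let $\Lambda\ge4$ be known. We assume that for each $x$ and $M$, the following hold together with probability at least $1-1/n$.

**(C1)** $|f(x)-a_M(x)|\le\Lambda\sqrt{M/n}$.

**(C2)** $\big|f(x)-a_M(x)-n^{-1/2}\sum_{i>n-M}K_M(x,Z_i)\big|\le\Lambda M/n$.

**(C3)** Given the first $n-M$ observations, new independent observations $Z_i^*$ satisfy $|K_M(x,Z_i^*)|\le n$ almost surely and

$$\sup_tP\Big\{\Big|\sum_{i=1}^{\lceil M/6\rceil}K_M(x,Z_i^*)+\sqrt n\,U-t\Big|\le1\Big\}\le\frac\Lambda{\sqrt M}.$$

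Here $f$ is scaled to have sampling variation of order one. None of the conditions says where $f(x)$ lies relative to zero.

**THEOREM 3.** *Under (C1)–(C3) and for $n\ge3600$, there is an estimator of (2) such that, for every $\varepsilon>0$,*

$$E|\hat\theta-\theta|\le\Lambda^{C_\varepsilon}\,n^{-1/2+\varepsilon},$$

*where $C_\varepsilon$ depends only on $\varepsilon$.*

We borrow the telescoping device of Jia et al. (2024), but apply it to linear forecasts of the final rule. The forecasts made $M$ and $2M$ observations before the end disagree on a fraction of about $M/n$ of the population. Their difference depends on the last $M$ observations through two sums. Because of the factor $\bar v$, Theorem 2 evaluates this difference with mean squared error about $(M/n)/M=1/n$ at every scale.

## 4. Comparison with Other Methods and a Lower Bound

Standard estimates can miss the rate even in a simple case of (1). Take $\lceil n^{1/3}\rceil$ equally likely strata, one coefficient per stratum, $B=0$ and $\pi=1/2$. Let $Y$ be a fair coin independent of $(X,T)$, so that $A_1=0$. The rule treats stratum $j$ exactly when $S_j=\sum_{i\text{ in stratum }j}T_iY_i\ge0$.

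The apparent estimate of $A_1$ is $2n^{-1}\sum_j\max(S_j,0)$, which has order $n^{-1/3}$ in probability. The leave-one-out estimate equals it unless some $S_j\in\{-1,0\}$. Given typical stratum sizes, these events are independent and each has probability $O(n^{-1/3})$. Thus both estimates err by order $n^{-1/3}$ with probability bounded away from zero. Theorem 2 gives error $O(n^{-1/2}\log^{3/2}n)$ for the same rule.

The next result shows that the dependence on $k$ in Theorem 2 cannot be made logarithmic.

**PROPOSITION 1.** *There are absolute constants $c_0,k_0>0$ with the following property. For $k_0\le k\le n$, some rule is a function of $k$ sums of terms in $\{-1,0,1\}$, and every estimator of its effect $\theta=A_1+A_{-1}$ satisfies*

$$\sup_PE(\hat\theta-\theta)^2\ge c_0\sqrt k/n.$$

*The supremum is over trials with binary outcomes and $\pi=1/2$.*

A bound on the number of fitted quantities alone therefore cannot give the rate of Theorem 1 in polynomially growing dimension. Some further structure, such as smoothness of the score, is needed.

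## 5. Conclusion and Discussion

We have shown that nonregularity does not prevent nearly root-$n$ evaluation of a fitted rule on its own training data. For rules determined by a few patient-specific sums, no distributional assumption is needed. For nonlinear learners such as ROWSi, a smooth and nondegenerate score suffices, even when the recommendations never stabilize.

The results concern rates. The constants are large, the interval (3) is conservative, and we report no simulations. An investigator who is willing to deploy a rule fitted to a subsample can simply use a validation set. Our results address the full-data rule that is ordinarily reported.

Theorem 1 leaves three cases open: highly variable LASSO selection, leverage of order $\sqrt n$ or more, and the unperturbed rule when the outcome is discrete and the categories are rare. Theorem 2 covers these cases only when the rule has the form (4) with moderate $\log N$. The exact power of $k$, between $1/4$ and $3/2$, is also unknown.

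## 6. Supplementary Materials

The letter $C$ denotes an absolute constant, except in Appendix C, where it may depend on $(\pi,\kappa,\nu)$.

### Appendix A. Proof of Theorem 2

**Preliminaries.** For functions $g,g'$ of modulus one, put

$$\langle g,g'\rangle=\int g\overline{g'}\,dP,\qquad\rho=1-|\langle g,g'\rangle|^2,\qquad R=\|h(g)-h(g')\|^2.$$

The variable $16b^2R$ is a sum of $m$ independent variables $\xi\in[0,4]$ with mean $2\rho$. By convexity, $Ee^{t\xi}\le1+(e^{4t}-1)\rho/2$ for all real $t$. Also $|\langle g,g'\rangle|^{m-2}\le e^{-m\rho/4}$. Taking $t=1/16$ and $t=-1/(128b^2)$ gives

$$|\langle g,g'\rangle|^{m-2}Ee^{b^2R}\le1,\qquad Ee^{-R/8}\le e^{-m\rho/(128b^2)}.\tag{5}$$

Let $D=2048b^3$ and $\tau(g,g')=P\{\mathrm{Bin}(m,\rho)>D\}$. Chernoff's bound with parameter $1/(256b^2)$ gives

$$\tau(g,g')\le e^{-8b+m\rho/(128b^2)}.\tag{6}$$

Completing the square shows that, for complex $\lambda$,

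$$\int p_g(y)^\lambda p_{g'}(y)^{1-\lambda}dy=e^{\lambda(\lambda-1)R/2}.\tag{7}$$

We first study $\tilde\theta=m^{-1}\sum_{j\in I}\int\Psi_j\,dP$. Condition on the observations outside $I$, and write $E_0$ for expectation over $(Z_i)_{i\in I}$ and $U$. Absorb the factors $\prod_{i\notin I}g_{z,\chi}(Z_i)$ into $c(z,\chi)$.

For a coefficient array $a$, which may depend on $U$, put

$$F_a(z)=\sum_\chi a(z,\chi)\prod_{i\in I}g_{z,\chi}(Z_i),\qquad\|a\|^2=E_0\int|F_a|^2dP.$$

A superscript $j\leftarrow u$ means that the training observation $Z_j$ is replaced by $u$. Define

$$\mathcal T_y[a]=\frac1m\sum_{j\in I}I(Z_j\in\mathcal A_y)\int\gamma_y(Z_j)\overline{\gamma_y(u)}\,F_a^{j\leftarrow u}(Z_j)\,dP(u)-\int F_a\,dP.$$

Then $\tilde\theta-\theta=\int\mathcal T_y[c\,p(y)]\,dy$, where $c\,p(y)$ has entries $c(z,\chi)p_{z,\chi}(y)$.

**Part 1: a fixed $y$.** We claim that

$$E_0|\mathcal T_y[a]|^2\le\frac{Cb^3}m\|a\|^2+CN\int\sum_\chi E_0|a(z,\chi)|^2J_y(z,\chi)\,dP(z),\tag{8}$$

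where

$$J_y(z,\chi)=I\{P(\mathcal A_y^c)>6b/m\}+I(z\in\mathcal A_y)\,\tau(g_{z,\chi},\gamma_y).$$

Put $H(z)=I(z\in\mathcal A_y)F_a(z)\prod_{i\in I}\overline{\gamma_y(Z_i)}$ and $\eta_j=\int\{H^{j\leftarrow u}(Z_j)-H(u)\}dP(u)$. Then

$$\mathcal T_y[a]=\Big\{\prod_{i\in I}\gamma_y(Z_i)\Big\}\frac1m\sum_j\eta_j-\int_{\mathcal A_y^c}F_a\,dP.$$

The last term has squared modulus at most $P(\mathcal A_y^c)\int|F_a|^2dP$. It obeys (8) because $|F_a|^2\le N\sum_\chi|a|^2$.

For the first term we use the exchange argument of Rogers and Wagner (1978). Let $Z_j^*$ be independent copies of $Z_j$, and let $\sigma_j$ exchange $Z_j$ with $Z_j^*$. Then $\eta_j$ is the conditional mean of $(\sigma_j-1)H(Z_j^*)$. The $\sigma_j$ commute and are self-adjoint. Hence, for $j\ne l$,

$$\begin{aligned}E_0\,\eta_j\bar\eta_l&=E_0\big[(\sigma_j-1)H(Z_j^*)\,\overline{(\sigma_l-1)H(Z_l^*)}\big]\\&=E_0\big[(\sigma_l-1)H(Z_j^*)\,\overline{(\sigma_j-1)H(Z_l^*)}\big].\end{aligned}$$

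Since $E_0|\eta_j|^2\le4\|a\|^2$, the Cauchy–Schwarz inequality gives

$$E_0\Big|\frac1m\sum_j\eta_j\Big|^2\le\frac{4\|a\|^2}m+E_0\int\big|H^{l\leftarrow Z_l^*}(z)-H(z)\big|^2dP(z).$$

Let $H_d(z)$ be the part of degree $d$ in the Hoeffding decomposition of $H(z)$ in $(Z_i)_{i\in I}$. By symmetry, the last term equals

$$2\sum_d\frac dm\,E_0\int|H_d|^2dP\ \le\ \frac{2D}m\|a\|^2+2E_0\int\Big|\sum_{d>D}H_d\Big|^2dP.$$

For a product $\prod_i(g\bar\gamma_y)(Z_i)$, the part of degree $d$ has squared norm $\binom md\rho^d(1-\rho)^{m-d}$, where $\rho=\rho(g,\gamma_y)$. Its part above degree $D$ therefore has squared norm $\tau(g,\gamma_y)$. Applying Cauchy–Schwarz to the $N$ products in $H(z)$ proves (8).

**Part 2: the remainder in (8).** Fix $(z,\chi)$ and write $g=g_{z,\chi}$. Given $y$ and the pairs $(V_t,V_t')$, the set $\mathcal A_y^c$ is where a fixed function exceeds its maximum over $m$ independent observations. Hence $P(\mathcal A_y^c)>6b/m$ with probability at most $e^{-6b}$.

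If $z\in\mathcal A_y$, then $p_g(y)\le\{p_g(y)p_{\gamma_y}(y)\}^{1/2}$. By (7),

$$\int p_g(y)\,I(z\in\mathcal A_y)\,\tau(g,\gamma_y)\,dy\le\sum_{\gamma\in\Gamma}e^{-R(g,\gamma)/8}\,\tau(g,\gamma).$$

The list $\Gamma$ is independent of the pairs. Thus (5) and (6) give

$$E\int p_g(y)J_y(z,\chi)\,dy\le e^{-6b}+mNe^{-8b}\le2N^{-2}n^{-3}.\tag{9}$$

**Part 3: integration over $y$.** We use complex interpolation in the manner of Stein (1956). Let $w_\lambda(y,y')$ have entries $p_{z,\chi}(y)^\lambda p_{z,\chi}(y')^{1-\lambda}$, and define

$$Q(\lambda)=\iint E_0\Big\{\mathcal T_y[c\,w_\lambda(y,y')]\ \overline{\mathcal T_{y'}[c\,w_{\bar\lambda}(y',y)]}\Big\}dy\,dy'.$$

Then $Q(1)=E_0|\tilde\theta-\theta|^2$.

Expand the product. Each term involves two test points $z,z'$ and two functions $g=g_{z,\chi}$ and $g'=g_{z',\chi'}$. At least $m-2$ observations in $I$ are not test points, and integrating them out gives the factor $\langle g,g'\rangle^{m-2}$. The term depends on $\lambda$ only through

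$$p_g(y)^\lambda p_{g'}(y)^{1-\lambda}\,p_{g'}(y')^\lambda p_g(y')^{1-\lambda}.$$

All its other factors have modulus at most one. By (7), $Q$ is analytic, and on the strip $1/2\le\operatorname{Re}\lambda\le b$,

$$|Q(\lambda)|\le Q_1:=\int\sum_{\chi,\chi'}|\langle g,g'\rangle|^{m-2}e^{b^2R(g,g')}d\mu(z,z').$$

Here $\mu$ is $4P\otimes P$ plus the law of $(Z,Z)$. By (5), $EQ_1\le5N^2$.

Now let $\operatorname{Re}\lambda=1/2$. Then $w_{\bar\lambda}(y',y)=w_\lambda(y,y')$, and the entries have squared modulus $p_{z,\chi}(y)p_{z,\chi}(y')$. For $g=g_{z,\chi}$ and $g'=g_{z,\chi'}$, (7) gives

$$\iint w_\lambda(z,\chi)\,\overline{w_\lambda(z,\chi')}\,dy\,dy'=e^{-|\lambda|^2R(g,g')}=E_\zeta\,\chi(\zeta)\overline{\chi'(\zeta)}.$$

In this formula $\zeta=\sum_t(N_t-N_t')\{K(z,V_t)-K(z,V_t')\}$, where the $N_t,N_t'$ are independent Poisson variables with mean $|\lambda|^2/(16b^2)$. The second equality holds because $E\omega^{N_t-N_t'}=\exp(-|\omega-1|^2EN_t)$ whenever $|\omega|=1$. It follows that

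$$\iint\|c\,w_\lambda(y,y')\|^2dy\,dy'=\int E_\zeta E_0\,\Phi\{z,s(z)+\zeta\}^2dP(z)\le\bar v.$$

Apply $2|\alpha\alpha'|\le|\alpha|^2+|\alpha'|^2$ and (8) to the definition of $Q$. On this line we obtain

$$|Q(\lambda)|\le Q_0:=\frac{Cb^3\bar v}m+CN\int\sum_\chi\int p_{z,\chi}(y)J_y(z,\chi)\,dy\,dP(z).$$

Put $t=1/(2b-1)$. Hadamard's three lines theorem and the weighted arithmetic–geometric mean inequality give

$$Q(1)\le Q_0^{1-t}Q_1^t\le e^3Q_0+e^{-3b}Q_1.\tag{10}$$

Taking expectations and using (9), we find $E|\tilde\theta-\theta|^2\le C(b^3\bar v/n+n^{-3})$.

**Part 4: replacing $P$ by the sample $I'$.** Fix $j\in I$. Condition on $Z_j=z$ and on the observations outside $I\cup I'$. For $s\in G$, let $\Psi^s(u)$ be $\Psi_j(u)$ with $\sum_{i\notin I}K(z,Z_i)$ replaced by $s$. Regard it as an element of the Hilbert space $\mathcal H$ of square integrable functions of $U$ and $(Z_i)_{i\in I\setminus\{j\}}$.

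Repeat Part 3 with the test point fixed at $z$ and with $m-1$ observations. Absorb $\chi\{s+K(z,u)\}$ into $c$, and replace $\mathcal T_y[a]$ by $I(z\in\mathcal A_y)\gamma_y(z)\overline{\gamma_y(u)}F_a(z)$. The second moment of this quantity is at most $E_0|F_a(z)|^2$, which takes the place of (8). Then (10) gives, for all $s$ and $u$,

$$\|\Psi^s(u)\|_{\mathcal H}^2\le\Omega:=e^3v(z)+e^{-3b}Q_1(z).$$

Here $Q_1(z)$ is $Q_1$ with $\mu$ the point mass at $(z,z)$, so $EQ_1(z)\le N^2$.

For fixed $s$, consider $\|m^{-1}\sum_{l\in I'}\Psi^s(Z_l)-\int\Psi^sdP\|_{\mathcal H}$. Its mean is at most $\sqrt{\Omega/m}$, and one observation changes it by at most $2\sqrt\Omega/m$. By the bounded differences inequality, it exceeds $(1+r)\sqrt{\Omega/m}$ with probability at most $e^{-r^2/2}$. Its maximum over the $N$ values of $s$ therefore has second moment at most $Cb\,\Omega/m$.

The realized value of $s$ does not depend on the variables defining $\mathcal H$. Hence

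$$E\Big|\frac1m\sum_{l\in I'}\Psi_j(Z_l)-\int\Psi_j\,dP\Big|^2\le\frac{Cb}m(\bar v+n^{-3}).$$

Averaging over $j$ and combining with Part 3 completes the proof. ∎

### Appendix B. Proof of Theorem 3

Write $\delta=M/n$ and $F=f+U$. Let $\tilde K_M$ be $K_M$ clipped to $[-n,n]$ and rounded to a multiple of $1/n$. Put

$$F_M(x)=a_M(x)+U+n^{-1/2}\sum_{i>n-M}\tilde K_M(x,Z_i).$$

When (C1)–(C3) hold,

$$|F-a_M|\le2\Lambda\sqrt\delta,\qquad|F-F_M|\le2\Lambda\delta.\tag{11}$$

Condition on first $n-M$ observations for which (C3) holds. Rounding changes a sum of at most $M$ terms by at most one, and $\sqrt n\,\delta\ge1$. Covering by unit intervals therefore gives, for every interval $\mathcal I$ of length at most $12\Lambda\delta$,

$$P\Big\{U+n^{-1/2}\sum_{i\le r}\tilde K_M(x,Z_i^*)\in\mathcal I\Big\}\le C\Lambda^2\sqrt\delta,\qquad\lceil M/6\rceil\le r\le M.\tag{12}$$

**The score is rarely near zero.** Let $\omega(t)=\sup_xP\{|F(x)|\le t\}$. If $|F|\le\Lambda\delta$ and (11) holds, then $|a_M|\le3\Lambda\sqrt\delta$ and $|F_M|\le3\Lambda\delta$. The first of these events depends only on the first $n-M$ observations. By (11), its probability is at most $\omega(5\Lambda\sqrt\delta)+1/n$. Thus (12) gives

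$$\omega(\Lambda\delta)\le C\Lambda^2\sqrt\delta\,\{\omega(5\Lambda\sqrt\delta)+1/n\}+1/n.\tag{13}$$

We claim that for each integer $j\ge0$ there is a constant $C_j$ such that

$$\omega(t)\le\Lambda^{C_j}t^{1-2^{-j}}\qquad\text{for all }t\ge\Lambda/\sqrt n.$$

This is trivial for $j=0$ or $t\ge1$. For the induction step take $M=\lceil nt/\Lambda\rceil\in[\sqrt n,n/2]$, so that $\delta\le t\le\Lambda\delta$. Then (13) gives the exponent $\frac12+\frac12(1-2^{-j})=1-2^{-j-1}$, as required. Choosing $j$ large yields

$$\omega(t)\le\Lambda^{C_\varepsilon}n^\varepsilon\,t\qquad\text{for all }t\ge\Lambda/\sqrt n.\tag{14}$$

**Telescoping.** Let $M_j=2^j\lceil\sqrt n\rceil$, and let $J$ be the largest index with $M_J\le n/2$. Put $\theta_j=\int\psi\,I(F_{M_j}\ge0)\,dP$. Then

$$\theta=\theta_J+\sum_{j<J}(\theta_j-\theta_{j+1})+(\theta-\theta_0).$$

Estimate the last term by zero. By (11) and (14), its mean absolute value is at most $\omega(4\Lambda/\sqrt n)+1/n\le\Lambda^{C_\varepsilon}n^{-1/2+\varepsilon}$.

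All sums of the integers $n\tilde K_M$ lie in $[-n^3,n^3]$, which we identify with the cyclic group of order $2n^3+1$. Estimate $\theta_J$ by applying Theorem 2 to the last $M_J>n/4$ observations, conditionally on the others. The mean squared error is at most $C\log^3n/n$.

For $j<J$, put $M=M_j$ and

$$\Phi_j=\psi\;I(|a_M|\le6\Lambda\sqrt\delta)\;I(|F_M|\le6\Lambda\delta)\;\{I(F_M\ge0)-I(F_{2M}\ge0)\}.$$

Suppose that (11) holds for $M$ and $2M$ and that the last factor is nonzero. Then $|F_M|\le6\Lambda\delta$ and $|F|\le4\Lambda\delta$, so $|a_M|\le6\Lambda\sqrt\delta$. Hence $E|\int\Phi_j\,dP-(\theta_j-\theta_{j+1})|\le2/n$.

Given the first $n-M$ observations, $\Phi_j$ is a known function of $z$, $U$ and two sums over the last $M$ observations. Estimate $\int\Phi_j\,dP$ by Theorem 2 with sample size $M$ and $N=(2n^3+1)^2$.

After any shift in the group, the constraint $|F_M|\le6\Lambda\delta$ confines the variable in (12) to at most three intervals of length $12\Lambda\delta$. Thus

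$$v(z)\le C\Lambda^2\sqrt\delta\;I\{|a_M(x)|\le6\Lambda\sqrt\delta\}+I\{\text{(C3) fails at }x\}.$$

By (11) and (14),

$$E\bar v\le C\Lambda^2\sqrt\delta\,\{\omega(8\Lambda\sqrt\delta)+1/n\}+1/n\le\Lambda^{C_\varepsilon}n^\varepsilon M/n.$$

The mean squared error at this level is therefore at most $\Lambda^{C_\varepsilon}n^{-1+\varepsilon}\log^3n$. Summing the mean absolute errors over the $O(\log n)$ levels proves the theorem. ∎

The proof uses (C1)–(C3) only at those $x$ for which $\psi$ is not identically zero.

### Appendix C. Proof of Theorem 1

Fix an admissible pattern $e$, work in $\mathcal L_e$, and drop the subscript $e$ from $X$ and $\ell$. Our construction is invariant under linear changes of coordinates, so assume that $\Sigma_e$ is the identity. Then $\|X\|^2\le L$.

Write $\beta_0=\beta_e$, $g_i=\nabla\ell(\beta_0;Z_i)$ and $H=E\nabla^2\ell(\beta_0;Z)$. Since $Eg_i=0$, the vector $g_i$ is the centered version of $W_i\phi'(T_iX_i'\beta_0)T_iX_i$. Hence $\|g_i\|\le C\sqrt L$ and $\|\operatorname{Cov}g_i\|\le C$.

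For an index set $S$, let $H_S(\beta)=|S|^{-1}\sum_{i\in S}\nabla^2\ell(\beta;Z_i)$. Let $\beta_k$ minimize $\sum_{i\le k}\ell(\beta;Z_i)$, and put $\hat H=H_{\{1,\dots,n-M\}}(\beta_{n-M})$. For $x\ne0$, define

$$f(x)=\frac{\sqrt n\,x'\beta_n}{\|x\|_e},\qquad a_M(x)=\frac{\sqrt n\,x'\beta_{n-M}}{\|x\|_e},\qquad K_M(x,u)=-\frac{x'\hat H^{-1}\nabla\ell(\beta_{n-M};u)}{\|x\|_e}.$$

Set any undefined quantity to zero. We verify (C1)–(C3) with $\Lambda=\exp\sqrt{\log n}$. Write $A\prec A'$ if $A\le(\log n)^CA'$ with probability $1-O(n^{-2})$. Let $|u|_\infty=\max_{j\le n}|X_j'u|$, which is at most $\sqrt L\|u\|$.

**Concentration.** Let $S$ be a fixed set of $r\ge\sqrt n$ indices and $v$ a fixed unit vector. The scalar and matrix Bernstein inequalities (Tropp, 2012) give

$$\Big\|\sum_Sg_i\Big\|\prec\sqrt{rL},\qquad\Big|v'\sum_Sg_i\Big|\prec\sqrt r,\qquad\Big|H^{-1}\sum_Sg_i\Big|_\infty\prec\sqrt{rL}.\tag{15}$$

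For the last bound, condition on $X_j$ and bound the term $i=j$ by $CL$. The same inequalities show that $H_S(\beta_0)$ and $r^{-1}\sum_SX_iX_i'$ are within $\prec\sqrt{L/r}$ of their means. In particular, $\|x\|_e/\|x\|=1+o(1)$ uniformly in $x$. Since $\phi'''$ is bounded, we have on the same event, for all $\beta$ and $\tilde\beta$,

$$\|H_S(\beta_0)-H\|\prec\sqrt{L/r},\qquad\|H_S(\beta)-H_S(\tilde\beta)\|\le C|\beta-\tilde\beta|_\infty.\tag{16}$$

**The two fits.** Let $k\in\{n-M,n\}$ and $\bar g_k=k^{-1}\sum_{i\le k}g_i$. On the ball of radius $1/(\sqrt L\log n)$ about $\beta_0$, (16) shows that the sample Hessian has eigenvalues at least $1/(2\kappa)$. The gradient at the center has norm $\prec\sqrt{L/n}$, which is of smaller order than the radius. By convexity, $\beta_k$ exists and is unique, and $u_k=\beta_k-\beta_0$ satisfies $\|u_k\|\prec\sqrt{L/n}$.

The score equation and (16) give

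$$\|u_k+H^{-1}\bar g_k\|\prec\big(\sqrt{L/n}+|u_k|_\infty\big)\sqrt{L/n}.$$

With (15), this implies $|u_k|_\infty\prec\sqrt{L/n}+(L/\sqrt n)(\sqrt{L/n}+|u_k|_\infty)$. Because $L/\sqrt n\le n^{\nu-1/2}$, we conclude that

$$|u_k|_\infty\prec\sqrt{L/n},\qquad\|u_k+H^{-1}\bar g_k\|\prec L/n.\tag{17}$$

**Conditions (C1) and (C2).** Let $S$ be the last $M$ indices. Put $g=\sum_S\nabla\ell(\beta_{n-M};Z_i)$ and $g^0=\sum_Sg_i-M\bar g_{n-M}$. Expanding $g$ about $\beta_0$ and using (15)–(17), we find

$$\|g-g^0\|\prec M\sqrt{L/M}\sqrt{L/n}+ML/n\le2\sqrt M,\qquad\|g\|\prec\sqrt{ML}.$$

Let $\Delta=\beta_n-\beta_{n-M}$. Then $n\Delta=-\bar H^{-1}g$, where $\bar H$ is the full-sample Hessian averaged over the segment joining the two fits. By (16) and (17), $\|\bar H-H\|\prec\sqrt{L/n}$. Hence $\|n\Delta+H^{-1}g^0\|\prec\sqrt M$, and (15) gives

$$|x'\Delta|\prec\|x\|\sqrt M/n,\qquad|\Delta|_\infty\prec\sqrt{ML}/n.$$

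The first bound gives (C1). The second gives

$$\|\bar H-\hat H\|\le C|\Delta|_\infty+\frac Mn\|H_S(\beta_{n-M})-\hat H\|\prec\frac{\sqrt{ML}}n.$$

Therefore $\|n\Delta+\hat H^{-1}g\|\prec ML/n\le M/\sqrt n$, which gives (C2).

**Condition (C3).** Condition on the first $n-M$ observations. With probability $1-O(n^{-2})$, the vector $v=\hat H^{-1}x/\|x\|_e$ has norm between two positive constants, and $\sqrt L\|u_{n-M}\|=o(1)$. Then $K_M(x,Z)$ differs from $-v'\nabla\ell(\beta_0;Z)$ by $o(1)|v'X|$. Its variance is therefore between two positive constants by (A2). Moreover, $|K_M|\le C\sqrt L$ and $E|K_M|^3\le C\sqrt L$.

Let $\mathcal S$ be the sum of the $K_M$ terms in (C3). The Berry–Esseen theorem gives

$$\sup_tP(|\mathcal S-t|\le w)\le C\,(w+E|K_M|^3)/\sqrt M.\tag{18}$$

Under (a), $E|K_M|^3\le C$, and (18) with $w=1$ proves (C3).

Under (c), (18) gives

$$P(|\mathcal S+\sqrt n\,U-t|\le1)\le L^{-1/2}P(|\mathcal S-t|\le1+\sqrt L)\le C/\sqrt M.$$

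Under (b), write $K_M=w(X,T)Y+\text{constant}$. Here $w^2\le CL$ and $Ew^2\ge\operatorname{Var}K_M\ge1/C$. Condition on the new covariates and treatments, and on the indicators $\iota_i$ that $Y_i^*$ is drawn from the continuous component. By Chernoff's bound, $\sum\iota_iw_i^2\ge M/C$ except with probability $e^{-M/(CL)}$, which is at most $1/\sqrt M$ for large $n$. If independent variables have densities at most $\kappa$, then any linear combination with a unit coefficient vector has density at most $\sqrt2\kappa$ (Rudelson and Vershynin, 2015, Theorem 1.2). Hence $\mathcal S$ has conditional density at most $C/\sqrt M$, and (C3) follows.

**Completion.** Let $\theta_e$ be (2) for the rule based on the restricted fit $\beta_n$. On $\{x_e=0\}$ this rule always recommends $T=1$, and we estimate that part of $\theta_e$ by a sample mean. Apply Theorem 3 to the remaining part. Since $\Lambda=n^{o(1)}$, the resulting estimator, clipped to $[-1,1]$, satisfies $E|\hat\theta_e-\theta_e|\le n^{-1/2+\varepsilon/2}$ for large $n$.

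If $\hat e=e$, the penalty in (1) equals $e'B\beta$ near $\hat\beta$ in $\mathcal L_e$. Thus $\hat\beta$ is a local minimizer of $\sum_i\ell_e(\beta;Z_i)$, and by convexity a global one. It follows that $\theta=\theta_e$ on $\{\hat e=e\}$, outside an event of probability $O(n^{-2})$. Set $\hat\theta=\hat\theta_{\hat e}$ and sum over $e\in\mathcal E$. ∎

### Appendix D. Proof of Proposition 1

The proof is a random coding argument. Let $X$ be uniform on $\{1,\dots,k\}$, and put $a=1/512$ and $\tau^2=ak/n$. For $\sigma\in\{-1,1\}^k$, define $P_\sigma$ by

$$P(Y=1\mid T,X=j)=(1+\tau T\sigma_j)/2.$$

A rule $\hat\sigma\in\{-1,1\}^k$ has effect $\theta=\tau\,\sigma'\hat\sigma/k$.

Put $S_j=\sum_{i:X_i=j}T_i(2Y_i-1)$ and $t_j=\tanh(S_j\operatorname{artanh}\tau)$. Under the uniform prior on $\sigma$, $t_j$ is the posterior mean of $\sigma_j$. The likelihood ratio of $P_\sigma^n$ to the uniform mixture is $\mathcal R_\sigma=\prod_j(1+\sigma_jt_j)$.

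Under $P_\sigma$, the joint law of $\mathcal R_\sigma$ and $\sum_j|t_j|$ does not depend on $\sigma$. We need three facts about it.

1. We have $ES_j^2\le2n/k$ and $|t_j|\le2\tau|S_j|$, so $E|t_j|\le1/8$. Hence $\sum_j|t_j|\le k/2$ with probability at least $3/4$.
2. Changing one observation changes $\log\mathcal R_\sigma$ by at most $8\tau$. By the Efron–Stein inequality, its variance is at most $k/16$. It is therefore within $\sqrt k/2$ of its mean with probability at least $3/4$.
3. Pinsker's inequality and Cauchy–Schwarz give $E\log\mathcal R_\sigma\ge\frac12\sum_jEt_j^2\ge\frac12\sum_j(E\sigma_jS_j)^2/ES_j^2\ge ak/4$.

For large $k$, the range in fact 2 lies above $\log3$. It is covered by $O(\sqrt k)$ intervals $[\log3R,\log6R)$ with $R\in\{1,2,4,\dots\}$. For one such $R$,

$$P_\sigma\Big(3R\le\mathcal R_\sigma<6R,\ \sum_j|t_j|\le k/2\Big)\ge\frac1{C\sqrt k}.\tag{19}$$

Draw $\sigma^1,\dots,\sigma^R$ independently and uniformly. Let the rule choose the listed vector with the largest likelihood. This rule is a function of $S_1,\dots,S_k$. Consider the prior that picks a uniform member of the list with probability $1/2$, and a uniform member of $\{-1,1\}^k$ otherwise.

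Suppose that the prior picks $\sigma^r$. The other listed vectors are independent of the data, and their likelihood ratios have conditional mean one. These ratios sum to at most $2R$ with conditional probability at least $1/2$.

When this event and the event in (19) both occur, the rule chooses $\sigma^r$. The posterior then gives weight at least $1/3$ to $\sigma^r$, under which $\theta=\tau$. It gives weight at least $1/9$ to the uniform component, under which $\theta$ has posterior mean $\tau\sum_j\sigma_j^rt_j/k\le\tau/2$. The posterior variance of $\theta$ is thus at least $\tau^2/C$.

Averaged over the list, the Bayes risk is at least $\tau^2/(C\sqrt k)\ge c_0\sqrt k/n$. Some fixed list has Bayes risk at least this large. ∎
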